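# FINITE EXCHANGEABLE SEQUENCES AND THEIR CLOSEST MIXTURES

Claude

*Autonomous unpublished manuscript*

> Draw $k$ balls without replacement from an urn of $n$ labeled balls, where $2\le k\le n$. Let $t_j$ be the fraction of the balls which bear none of the $j$ commonest labels. For every urn, the variation distance from the law of the draws to the closest mixture of independent, identically distributed sequences is shown to be, up to absolute constant factors,
> $$\min\Big\{1,\ \frac kn\,\min_{j\ge1}\big[\sqrt{j-1}+kt_j\big]\Big\}.$$
> The distance to sampling with replacement has the same order. So does the worst error in the finite de Finetti theorem among exchangeable sequences of length $n$ with a given marginal on a standard Borel space, provided $nt_1\ge1$. Every rate $k^\gamma/n$ with $1\le\gamma\le2$ occurs.
>
> For an urn with two colors, the closest mixture is a single independent, identically distributed sequence. It improves on sampling with replacement by a factor of at most 2, and this constant is best possible.

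*Key words and phrases.* de Finetti's theorem, exchangeable, variation distance, sampling without replacement, unbiased tests.

## 1. Introduction.

A finite exchangeable sequence need not be a mixture of independent, identically distributed sequences, but its short initial segments are close to such mixtures. This paper is about how close they can be.

Let $S$ be a standard Borel space and $S^*$ the set of probabilities on $S$. For a probability $\mu$ on $S^*$, put $P_{\mu k}=\int\nu^k\,\mu(d\nu)$, where $\nu^k$ is the power probability on $S^k$. Write $\|Q-Q'\|=2\sup_A|Q(A)-Q'(A)|$. For a probability $Q$ on $S^k$, let
$$D(Q)=\inf_\mu\|Q-P_{\mu k}\|.$$
Suppose $P$ is exchangeable on $S^n$, with projection $P_k$ on $S^k$. Let $c\le\infty$ be the cardinality of $S$. Taking $\mu$ to be the law of the empirical distribution, Diaconis and Freedman (1980) proved
$$\|P_k-P_{\mu k}\|\le\min\{2ck/n,\ k(k-1)/n\}.\tag{1}$$

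Both bounds come from urns. If $U$ is an urn of $n$ balls with labels in $S$, let $\pi_U$ be the law of one draw. Let $H_{Uk}$ be the law of $k$ draws without replacement, and let $M_{Uk}=\pi_U^k$. Every exchangeable $P$ is an average of laws $H_{Un}$, and (1) results from replacing each $H_{Uk}$ by $M_{Uk}$.

Diaconis and Freedman showed that this replacement is optimal for two symmetric urns. One has all labels distinct (their Proposition 31), and the other has two equally common labels (their Theorem 34). Their closing remark suggests that for lopsided urns one can do far better. With a single red ball, they put $\|H_{Uk}-M_{Uk}\|$ at order $(k/n)^2$ and the distance to the closest binomial at order $(k/n)^3$.

We determine the order of $D(H_{Uk})$ for every urn. It turns out that no choice of $\mu$ ever gains more than a constant factor. In particular, the order $(k/n)^3$ has to be corrected.

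For $\pi\in S^*$, let $\pi_1\ge\pi_2\ge\cdots$ be the masses of the atoms, followed by zeros if necessary. Let $t_j=1-\pi_1-\cdots-\pi_j$, and define
$$\Phi_k(\pi)=\min_{j\ge1}\big[\sqrt{j-1}+kt_j\big],\qquad \rho_{nk}(\pi)=\min\{1,\ k\Phi_k(\pi)/n\}.\tag{2}$$

**(3) THEOREM.** *There is an absolute constant $a>0$ such that for every urn $U$ with $n$ balls, and $2\le k\le n$,*
$$a\,\rho_{nk}(\pi_U)\le D(H_{Uk})\le\|H_{Uk}-M_{Uk}\|\le3\rho_{nk}(\pi_U).$$

The same quantity governs general exchangeable sequences. Let $\Delta_{nk}(\pi)$ be the supremum of $D(P_k)$ over exchangeable $P$ on $S^n$ with $P_1=\pi$.

**(4) THEOREM.** *Let $\pi\in S^*$ and $2\le k\le n$. If $P$ is exchangeable on $S^n$ with $P_1=\pi$, and $\mu$ is the law of its empirical distribution, then $\|P_k-P_{\mu k}\|\le3\rho_{nk}(\pi)$. If $nt_1\ge1$, then*
$$a\,\rho_{nk}(\pi)\le\Delta_{nk}(\pi)\le3\rho_{nk}(\pi).$$

The condition $nt_1\ge1$ holds for all large $n$ unless $\pi$ is a point mass. It cannot simply be dropped. If $S$ has two points and $k=2$, then $P_2$ is either a mixture or within $4t_1^2$ of $\pi^2$, whereas $\rho_{n2}(\pi)=4t_1/n$.

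Theorem (4) says exactly which marginals have each of the two rates in (1), and what lies between them. In the next statement, $\asymp$ means that the ratio is bounded above and below by positive constants depending only on $\pi$.

**(5) COROLLARY.** *Fix $\pi$, not a point mass, and consider all $n\ge1/t_1$ and $2\le k\le n$.*

(a) *$\Delta_{nk}(\pi)\asymp k/n$ if and only if $\pi$ has finite support.*

(b) *$\Delta_{nk}(\pi)\asymp\min\{1,k^2/n\}$ if and only if $\pi$ is not purely atomic.*

(c) *If $t_j\asymp j^{-s}$ with $s>0$, then $\Delta_{nk}(\pi)\asymp\min\{1,k^{(2s+2)/(2s+1)}/n\}$.*

PROOF. Always $\min(1,2t_1)\le\Phi_k\le k$. The sequence $\Phi_k$ is bounded if some $t_j$ vanishes, and tends to infinity otherwise. Next, $\Phi_k/k$ decreases to $\lim_jt_j$, the mass of the nonatomic part of $\pi$. These facts and (4) give (a) and (b); for the "only if" parts, take $n\ge k^2$. In (c), the two terms in (2) balance when $j$ is of order $k^{2/(2s+1)}$, so $\Phi_k\asymp k^{1/(2s+1)}$. □

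For example, a fixed law on the integers with finite variance has $t_j=O(j^{-2})$. So $\Delta_{nk}\to0$ whenever $k=o(n^{5/6})$. The laws with $\pi\{i\}$ proportional to $i^{-s-1}$, where $s>2$, show that no exponent larger than $5/6$ works for all such marginals.

For two colors there is a sharp constant.

**(6) THEOREM.** *Let $S=\{\text{red},\text{black}\}$. Let $U$ contain $n$ balls, with both colors present, and let $2\le k\le n$.*

(a) *Exactly one $\mu$ minimizes $\|H_{Uk}-P_{\mu k}\|$, and it is a point mass.*

(b) *$\|H_{Uk}-M_{Uk}\|\le2D(H_{Uk})$.*

(c) *If $U$ has one red ball and $k/n\to0$, then $D(H_{Uk})\sim k(k-1)/n^2$ and $\|H_{Uk}-M_{Uk}\|\sim2k(k-1)/n^2$. So the constant in* (b) *cannot be lowered.*

The closest earlier work is as follows. Stam (1978) bounded the relative entropy of $H_{Uk}$ with respect to $M_{Uk}$; his bound improves $c$ to order $\sqrt c$ in (1). Our upper bound is a short interpolation between his estimate and that of Freedman (1977). Stam's estimate was refined by Harremoës and Matúš (2020) and by Johnson, Gavalakis and Kontoyiannis (2024). However, Stam also showed that the relative entropy is at least of order $(c-1)k^2/n^2$ when $c$ labels are present, however rare. So it does not determine the variation distance.

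Berta, Gavalakis and Kontoyiannis (2023) give a de Finetti bound in terms of the entropy of the marginal, which is effective for $k=o(\sqrt n)$. Han and Niles-Weed (2024) reach $k=o(n)$ for sequences observed through suitable noise. For a survey, see Gavalakis, Johnson and Kontoyiannis (2024). For two colors, the order of $\|H_{Uk}-M_{Uk}\|$ is due to Ehm (1991). Functionals which, like (2), set aside the largest atom and a light tail occur in the work of Valiant and Valiant (2017) on goodness of fit.

The main contribution here is the lower bound, which holds against all mixtures and needs no symmetry. It rests on the following evident inequality. If $f$ takes its values in an interval of length 1, then
$$D(Q)\ge2\big[Q(f)-\sup\nolimits_\nu\nu^k(f)\big].\tag{7}$$
The distance may be very small, so the supremum in (7) has to be controlled exactly.

Section 2 proves the upper bounds. Section 3 constructs a suitable $f$ for two colors. In Section 4, the labels are grouped into cells, the cells are paired, and the pairs take a weighted vote. Theorem (6) is proved in Section 5.

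## 2. Variation bounds which discount the rare labels.

We use two published estimates. For any urn of $n$ balls, Freedman (1977) gives
$$\|H_{Uk}-M_{Uk}\|\le k(k-1)/n.\tag{8}$$
If at most $c$ labels are present, Stam (1978) bounds the relative entropy by $(c-1)k(k-1)/[2(n-1)(n-k+1)]$. By Pinsker's inequality,
$$\|H_{Uk}-M_{Uk}\|^2\le\frac{(c-1)k(k-1)}{(n-1)(n-k+1)}.\tag{9}$$

**(10) PROPOSITION.** *Let $F$ be a nonempty set of at most $j$ points of $S$. Let $t$ be the fraction of the balls in $U$ with labels outside $F$. Then*
$$\|H_{Uk}-M_{Uk}\|\le3\,\frac kn\big[\sqrt{j-1}+kt\big].$$

PROOF. Suppose $j=1$. Draw balls $I_1,\dots,I_k$ with replacement. Let $I_i'=I_i$, unless $I_i$ is among $I_1',\dots,I_{i-1}'$. In that case, choose $I_i'$ at random from the other $n-i+1$ balls. The $I_i'$ form a sample without replacement.

The event $I_i\ne I_i'$ has probability $(i-1)/n$. Given this event, each of the two balls is uniformly distributed, by symmetry. Their labels then differ with probability at most $2t$. Summing over $i$ gives $\|H_{Uk}-M_{Uk}\|\le2tk(k-1)/n$.

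Now suppose $j\ge2$. We may assume $k\le2n/3$, since otherwise the bound exceeds 2. Replace all labels outside $F$ by a star, and let $H'$ and $M'$ be the resulting laws. By (9),
$$\|H'-M'\|\le\sqrt{3j}\,k/n\le3\sqrt{j-1}\,k/n.$$
If $t=0$ we are done. Otherwise, let $K$ be the kernel which replaces the stars by independent draws from the $nt$ starred balls. Then $M'K=M_{Uk}$ and $\|H'K-M'K\|\le\|H'-M'\|$.

Condition on the starred sequence, and let $m$ be its number of stars. By (8),
$$\|H_{Uk}-H'K\|\le\frac{E[m(m-1)]}{nt}\le\frac{k^2t}{n}.$$
The triangle inequality completes the proof. □

The upper bound in (3) follows by choosing the best $F$; if $\rho_{nk}=1$ it is trivial. For (4), choose a nonempty $F$ of at most $j$ points with $\pi(F)=1-t_j$. Let $U$ be the random urn formed by the $n$ coordinates. Then $P_k=E\,H_{Uk}$ and $P_{\mu k}=E\,M_{Uk}$, while $Et=t_j$. Average (10) and minimize over $j$.

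## 3. A test for two colors.

Let $B_{m\theta}$ be the binomial law with parameters $m$ and $\theta$. Suppose $X$ is the number of reds in $m$ draws without replacement, from an urn in which the fraction of reds is $r$. Theorem 4 of Hoeffding (1963) states that
$$E\psi(X)\le B_{mr}(\psi)\quad\text{for every convex }\psi\text{ on the line.}\tag{11}$$

Call $f$ on $\{0,\dots,m\}$ *unimodal* if it is nondecreasing up to some integer and nonincreasing from there on. The first lemma is a familiar case of variation diminution.

**(12) LEMMA.** *If $f$ is unimodal and not constant, then $\theta\mapsto B_{m\theta}(f)$ has a unique maximizer in $[0,1]$. Any critical point in $(0,1)$ is this maximizer.*

PROOF. We have
$$\frac{d}{d\theta}B_{m\theta}(f)=m\sum_{y=0}^{m-1}[f(y+1)-f(y)]\binom{m-1}{y}\theta^y(1-\theta)^{m-1-y}.\tag{13}$$
Let $y_0$ be a mode of $f$, and let $z=\theta/(1-\theta)$. Divide (13) by $(1-\theta)^{m-1}z^{y_0-1/2}$. Each nonzero term becomes a positive multiple of a negative power of $z$, or a negative multiple of a positive power. So the quotient is strictly decreasing. □

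**(14) LEMMA.** *Draw $m\ge2$ balls from an urn of $N\ge m$ balls, of which a fraction $r$ are red. Put $v=r(1-r)$. Let $d_i$ be the $i$th central moment of the number of reds with replacement, minus the same moment without replacement. Then*
$$d_2=\frac{m(m-1)v}{N-1},\qquad d_4\le(13+6mv)\,d_2.$$

PROOF. The first formula is standard. Let $\xi_i$ be the indicator of red on draw $i$, minus $r$. Put $w=E\xi_1^4$, so $v^2\le w\le v$. The centered indicators sum to zero over the whole urn. Consequently, without replacement,
$$E\xi_1^3\xi_2=\frac{-w}{N-1},\qquad E\xi_1^2\xi_2^2=\frac{Nv^2-w}{N-1},$$
$$E\xi_1^2\xi_2\xi_3=\frac{2w-Nv^2}{(N-1)(N-2)},\qquad E\xi_1\xi_2\xi_3\xi_4=\frac{3Nv^2-6w}{(N-1)(N-2)(N-3)}.$$
Expanding $(\sum\xi_i)^4$ shows that $d_4$ is $m(m-1)/(N-1)$ times
$$(7w-3v^2)+6(m-2)\frac{Nv^2-2w}{N-2}+\frac{(m-2)(m-3)}{(N-2)(N-3)}(6w-3Nv^2).$$
The second term is absent if $m=2$, and the third if $m\le3$. The three terms are at most $7v$, $6mv^2$ and $6v$. □

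The *random rounding* of a real number $x$ is the random variable with mean $x$ and values in $\{\lfloor x\rfloor,\lceil x\rceil\}$. Its variance is at most $1/4$. Put $a_0=1/16000$.

**(15) PROPOSITION.** *Let $m\ge2$, $0<p<1$ and $q=1-p$. There is a function $f_{mp}$ from $\{0,\dots,m\}$ to $[0,1]$ with two properties. First,*
$$B_{m\theta}(f_{mp})\le\tfrac12\quad\text{for all }\theta.\tag{16}$$
*Second, let $N\ge m$ be an integer with $Npq\ge2/5$, and let $R$ be the random rounding of $Np$. Let $X$ be the number of reds in $m$ draws without replacement from $N$ balls, of which $R$ are red. Then*
$$Ef_{mp}(X)\ge\tfrac12+a_0\,\frac mN\min(1,mpq).\tag{17}$$

PROOF. Let $\phi(u)=\exp(-u^2/2)$. By calculus,
$$|\phi'(u)+u|\le u^2,\qquad|\phi''(u)|\le1,\qquad-\phi''(u)\ge1-\tfrac32u^2.$$
Put $s=\sqrt{1+mpq}$ and $W=11s$. Let $g(x)=\phi((x-x_0)/W)$, where the center $x_0$ is still to be chosen.

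*The center.* Let $Z$ be the sum of a $B_{m-1,p}$ variable and an independent uniform variable on $[0,1]$. Then $|EZ-mp|\le1/2$ and $\operatorname{Var}Z\le s^2$. By (13), the derivative of $B_{m\theta}(g)$ at $\theta=p$ is
$$(m/W)\,E\phi'\big((Z-x_0)/W\big).$$
When $x_0=EZ\pm s$, the expectation is within $2/121$ of $\pm1/11$. So it vanishes for some $x_0$ with $|x_0-EZ|\le s$. Fix this $x_0$, which does not depend on $N$.

By (12), $B_{m\theta}(g)$ is largest at $\theta=p$. Hence
$$f_{mp}=\tfrac12+\tfrac12\big[g-B_{mp}(g)\big]$$
takes values in $[0,1]$ and satisfies (16).

*The gain from sampling without replacement.* Condition on $R$, and put $r=R/N$ and $v=r(1-r)$. Since $|mr-mp|\le1$, we have $|mr-x_0|\le5s/2$ and $mv\le s^2$. Using $(x-x_0)^2\le2(x-mr)^2+2(mr-x_0)^2$, we get
$$-W^2g''(x)\ge\frac{102}{121}-\frac{3(x-mr)^2}{W^2}.$$
Therefore
$$g(x)+\frac{102}{121}\cdot\frac{(x-mr)^2}{2W^2}-\frac{(x-mr)^4}{4W^4}$$
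is concave. Lemma (14) gives $d_4\le19s^2d_2$. So by (11),
$$E[g(X)\mid R]-B_{mr}(g)\ge\frac{102}{121}\cdot\frac{d_2}{2W^2}-\frac{d_4}{4W^4}\ge\frac34\cdot\frac{m(m-1)}{2W^2}\cdot\frac{v}{N-1}.\tag{18}$$

*The loss from rounding.* The second differences of $g$ are at most $W^{-2}$ in absolute value. Two applications of (13) bound the second derivative of $B_{m\theta}(g)$ in absolute value by $m(m-1)/W^2$. The first derivative vanishes at $p$, so
$$B_{mr}(g)-B_{mp}(g)\ge-\frac{m(m-1)}{2W^2}(r-p)^2.\tag{19}$$
Since $Npq\ge2/5$,
$$E(r-p)^2\le\frac1{4N^2}\le\frac{5pq}{8N},\qquad Ev=pq-E(r-p)^2\ge pq\,\frac{N-1}{N}.$$
Add (18) and (19), and take expectations:
$$Eg(X)-B_{mp}(g)\ge\frac{m(m-1)}{2W^2}\cdot\frac{pq}{8N}=\frac{m-1}{1936N}\cdot\frac{mpq}{1+mpq}\ge\frac{m}{7744N}\min(1,mpq).$$
This proves (17). □

## 4. Matching lower bounds.

Three more lemmas are needed. The first combines slightly biased coins. For related inequalities between product measures, see Kontorovich (2025); here it matters that the test is monotone.

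For $\varepsilon\in[0,\infty)^J$, let $|\varepsilon|$ be the Euclidean norm. With $\operatorname{sign}0=0$, put
$$T_\varepsilon(y)=\tfrac12+\tfrac12\operatorname{sign}\Big(\sum\varepsilon_jy_j\Big),\qquad y\in\{-1,1\}^J.$$

**(20) LEMMA.** *Let $Y_1,\dots,Y_J$ be independent signs. If $\Pr\{Y_j=1\}\le\frac12$ for all $j$, then $ET_\varepsilon(Y)\le\frac12$. If $\Pr\{Y_j=1\}\ge\frac12+\varepsilon_j$ for all $j$, then*
$$ET_\varepsilon(Y)\ge\tfrac12+\tfrac1{32}\min(1,|\varepsilon|).$$

PROOF. The function $T_\varepsilon$ is nondecreasing and has mean $\frac12$ for fair signs. This gives the first claim.

Scaling $\varepsilon$ down does not change $T_\varepsilon$. So for the second claim, it is enough to obtain a gain of $\eta/4$ when $\eta=|\varepsilon|\le1/8$ and $\Pr\{Y_j=1\}=\frac12+\varepsilon_j$.

Let $E_0$ be expectation for fair signs, and let $V=\sum\varepsilon_jY_j$. The density of $Y$ relative to fair signs is $\prod(1+2\varepsilon_jY_j)=1+2V+L$, where
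$$E_0L^2=\prod(1+4\varepsilon_j^2)-1-4\eta^2\le16\eta^4.$$
Since $E_0V^2=\eta^2$ and $E_0V^4\le3\eta^4$, Hölder's inequality gives $E_0|V|\ge\eta/\sqrt3$. The gain is therefore at least
$$E_0|V|-\tfrac12E_0|L|\ge\eta/\sqrt3-2\eta^2\ge\eta/4.\qquad\square$$

**(21) LEMMA.** *Draw $k\ge2$ balls without replacement from $n$ balls, of which $N\ge2$ are marked. Let $m$ be the number of marked balls drawn, and let $\ell=kN/n$. Then*
$$\Pr\{m\ge\max(2,\ell/3)\}\ge\min(1,\ell^2)/448.$$

PROOF. Write $(x)_i$ for the falling factorial. Then $E(m)_i=(k)_i(N)_i/(n)_i\le\ell^i$ for $i\le n$, and $E(m)_i=0$ for $i>n$. Let $V=(m)_2$. We have $EV\ge\ell^2/4$. Also $V^2=(m)_4+4(m)_3+2(m)_2$, so $EV^2\le7\max(\ell^2,\ell^4)$.

The Paley–Zygmund inequality gives
$$\Pr\{V\ge EV/2\}\ge(EV)^2/(4EV^2)\ge\min(1,\ell^2)/448.$$
On this event, $m\ge2$ and $m^2\ge\ell^2/8$. □

We will cut $S$ into cells by means of the following fact.

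**(22)** If $\pi(B)\ge\delta>0$ and every point of $B$ has mass less than $\delta$, then $B$ has a measurable subset with mass in $[\delta,2\delta]$.

To see this, regard $S$ as a Borel subset of $[0,1]$, and take $B\cap[0,x]$ for the least $x$ at which its mass reaches $\delta$. By repetition, $B$ contains $\lfloor\pi(B)/(2\delta)\rfloor$ disjoint sets of this kind.

**(23) LEMMA.** *Suppose $8\le\tau\le\Phi_k(\pi)/2$. There are $J\ge\tau^2/8$ pairs of measurable sets $A_j,A_j'$, all $2J$ of them disjoint, whose masses $\alpha_j\le\alpha_j'$ satisfy*
$$k\alpha_j\ge1/\tau,\qquad\text{and}\qquad\text{either }k\alpha_j\ge1\text{ or }\alpha_j'\le2\alpha_j.$$

PROOF. Put $\delta=1/(k\tau)$. Make a cell of each point with mass at least $\delta$. Say there are $i$ such points, and the rest of $S$ has mass $t$. By (22), the rest provides $\lfloor t/(2\delta)\rfloor$ further cells of mass at least $\delta$.

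If $i<\tau^2$, take $j=\max(i,1)$ in (2). This gives $kt\ge kt_j\ge\tau$, that is, $t/\delta\ge\tau^2$. So in either case there are at least $\tau^2/2-1$ cells.

List the cells in order of increasing mass. Pair the first with the second, the third with the fourth, and so on. This gives at least $\tau^2/4-1$ pairs. Discard a pair if its smaller mass is below $1/k$ and its larger mass is more than twice the smaller.

The smaller mass in the $l$th discarded pair is at least $2^{l-1}\delta$, so $2^{l-1}<\tau$. Thus at least $\tau^2/4-2-\log_2\tau\ge\tau^2/8$ pairs remain. □

PROOF OF THE LOWER BOUNDS IN (3) AND (4). For (3), put $\pi=\pi_U$. If only one label is present, there is nothing to prove. Otherwise $nt_1\ge1$, as in (4). Set
$$\tau=\tfrac12\min\{\Phi_k(\pi),\ n/k\},\qquad\rho=\rho_{nk}(\pi)=2k\tau/n.$$

*The exchangeable law.* Suppose disjoint sets $A_j,A_j'$ are given for $1\le j\le J$, with masses $0<\alpha_j\le\alpha_j'$. They will be specified below. Let $C_j=A_j\cup A_j'$, and let $C_0$ be the rest of $S$. Put $s_j=\pi(C_j)$. For $j\ge1$, put $p_j=\alpha_j/s_j\le\frac12$ and $q_j=1-p_j$.

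For (4), build a random urn as follows. Divide $[0,n)$ into intervals of lengths $ns_0,\dots,ns_J$. Shift the integers by a uniform variable on $[0,1]$, and let $N_j$ count the shifted points in the $j$th interval. Then $N_j$ is a random rounding of $ns_j$, and $\sum N_j=n$. Given these counts, let $R_1,\dots,R_J$ be independent random roundings of $N_1p_1,\dots,N_Jp_J$.

Label $R_j$ balls by independent picks from $\pi(\cdot\mid A_j)$, another $N_j-R_j$ by picks from $\pi(\cdot\mid A_j')$, and $N_0$ by picks from $\pi(\cdot\mid C_0)$. Let $P$ be the law of the $n$ labels in random order. It is exchangeable, and $P_1=\pi$.

For (3), simply let $P=H_{Un}$. The numbers of balls in $C_j$ and $A_j$ are then the integers $N_j=ns_j$ and $R_j=N_jp_j$, which are their own random roundings. The argument below uses only these counts, so it covers both cases. We must prove $D(P_k)\ge a\rho$.

*The case $\tau<8$.* Take $J=1$, with $A_1\cup A_1'=S$ and $p_1\ge\min(t_1,1/3)$. To arrange this, separate the largest atom from its complement if its mass is at least $1/3$. Otherwise, use (22) with $\delta=1/3$.

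Then $N_1=n$ and $p_1q_1\ge\min(t_1/2,\,2/9)$. Hence $np_1q_1\ge4/9$. Since $kt_1\ge\Phi_k(\pi)\ge2\tau$, we also have $kp_1q_1\ge\min(\tau,4/9)\ge\tau/18$. Apply $f_{kp_1}$ to the number of draws in $A_1$. By (7) and (15),
$$D(P_k)\ge2a_0\,\frac kn\cdot\frac{\tau}{18}=\frac{a_0\rho}{18}.$$

*The case $\tau\ge8$.* Take the pairs from (23). Since $\tau\le n/(2k)$, we have $n\alpha_j\ge2$ and $ns_j\ge4$. Thus, for $j\ge1$,
$$\tfrac34ns_j\le N_j\le2ns_j,\qquad N_j\ge3,\qquad N_jp_jq_j\ge\tfrac34.\tag{24}$$
Among the first $k$ coordinates, let $m_j$ fall in $C_j$ and $X_j$ in $A_j$. Put $\lambda_j=ks_j$ and $u_j=\min(1,\lambda_j)$, so $u_j\ge1/\tau$. Let $I_j$ be the indicator of the event $m_j\ge\max(2,\lambda_j/4)$. Define
$$\varepsilon_j=\frac{a_0k}{64n}\cdot\frac{I_j}{u_j}.$$

We claim that when $I_j=1$,
$$a_0\,\frac{m_j}{N_j}\min(1,m_jp_jq_j)\ge\varepsilon_j.\tag{25}$$
Indeed, (24) gives $m_j/N_j\ge(k/n)\,m_j/(2\lambda_j)$. If $k\alpha_j\ge1$, then $u_j=1$, and both $m_j/(2\lambda_j)$ and $m_jp_jq_j$ are at least $1/8$. If $k\alpha_j<1$, then $\alpha_j'\le2\alpha_j$. So $\lambda_j\le3u_j$ and $p_jq_j\ge2/9$. Hence $m_j/(2\lambda_j)\ge1/(3u_j)$ and $m_jp_jq_j\ge4/9$. Either way, (25) follows.

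Given the sample, generate independent signs $Y_j$. If $I_j=1$, let $\Pr\{Y_j=1\}=f_{m_jp_j}(X_j)$. Otherwise let $Y_j$ be fair. Let $f$ be the conditional expectation of $T_\varepsilon(Y)$ given the sample. This is a function from $S^k$ to $[0,1]$, and its definition does not involve the $N_j$.

Under any power $\nu^k$, the $X_j$ are independent binomials given all the $m_j$. The vector $\varepsilon$ is then fixed. By (16) and (20),
$$\nu^k(f)\le\tfrac12\quad\text{for every }\nu\in S^*.$$

Under $P$, the vectors $(m_j)$ and $(R_j)$ are independent given $(N_j)$. Condition on $(N_j)$ and $(m_j)$. The $X_j$ are then independent, and those with $I_j=1$ are distributed as in (15). By (17), (24) and (25), the signs are independent with $\Pr\{Y_j=1\}\ge\frac12+\varepsilon_j$. Now (20) and (7) give
$$D(P_k)\ge\tfrac1{16}E\min(1,|\varepsilon|),\qquad|\varepsilon|=\frac{a_0k}{64n}\sqrt\Gamma,\qquad\Gamma=\sum_{j=1}^J\frac{I_j}{u_j^2}.\tag{26}$$

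It remains to bound $\Gamma$ from below. Work conditionally on $(N_j)$. Apply (21) with $\ell=kN_j/n\ge3\lambda_j/4$ to get $EI_j\ge u_j^2/800$. Thus
$$E\Gamma\ge J/800\ge\tau^2/6400.$$

For $i\ne j$, the law of $m_j$ given $m_i$ is hypergeometric, with $k-m_i$ draws from $n-N_i$ balls. It decreases stochastically as $m_i$ increases, so $\operatorname{Cov}(I_i,I_j)\le0$. Consequently,
$$\operatorname{Var}\Gamma\le\sum_j u_j^{-4}EI_j\le\tau^2E\Gamma\le6400(E\Gamma)^2.$$

By the Paley–Zygmund inequality, $\Gamma\ge\tau^2/12800$ with probability at least $1/25604$. On this event $|\varepsilon|$ is at least an absolute positive multiple of $\rho$. Since $\rho\le1$, (26) completes the proof. □

## 5. The closest mixture for two colors.

This section proves (6). Suppose $U$ has $r$ red balls, with $0<r<n$. Put $p=r/n$, $q=1-p$ and $\lambda=kp$. Let $X$ be the number of reds in $k$ draws without replacement, with law $h$. Let $X'$ have law $b=B_{kp}$.

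Given the number of reds, all exchangeable laws on $S^k$ agree. So distances may be computed from the law of this number. Write $b_\mu=\int B_{k\theta}\,\mu(d\theta)$ and $D=D(H_{Uk})$. By (3), $D>0$.

The support of $h$ is an interval. On it, $\tilde h(x)=h(x)/\binom kx$ is strictly log-concave, because
$$\tilde h(x+1)/\tilde h(x)=(r-x)/(n-r-k+x+1).$$
On the other hand, $\tilde b_\mu(x)=b_\mu(x)/\binom kx=\int\theta^x(1-\theta)^{k-x}\mu(d\theta)$ is log-convex, by Hölder's inequality.

PROOF OF (6a). The laws $b_\mu$ form a compact convex set, so minimizers exist. By the minimax theorem, some $f$ with values in $[0,1]$ satisfies
$$h(f)-\max\nolimits_\theta B_{k\theta}(f)=D/2.$$
We may take $f=0$ off the support of $h$. Since $D>0$, this $f$ is not constant. For any minimizer $\mu$,
$$D/2=\tfrac12\|h-b_\mu\|\ge h(f)-b_\mu(f)\ge D/2.$$
So $\mu$ is carried by the maximizers of $B_{k\theta}(f)$. Moreover, $f=1$ where $h>b_\mu$, and $f=0$ where $h<b_\mu$.

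Suppose $x<y<z$, with $f(x)>0$ and $f(z)>0$. At $x$ and $z$, the function $\tilde h$ is positive and at least $\tilde b_\mu$. Strict log-concavity and log-convexity give $\tilde h(y)>\tilde b_\mu(y)$, so $f(y)=1$. Thus $f$ is unimodal. By (12), $\mu$ is the point mass at the unique maximizer of $B_{k\theta}(f)$. □

For integer $z$, put
$$\Psi(z)=E(X'-z)^+-E(X-z)^+.$$
By (11), $\Psi\ge0$. Also, $\Psi(z)=0$ for $z\le0$ and for $z\ge k$. The next proof uses the extremal method of Hoeffding (1956).

**(27) LEMMA.** *Let $z$ be an integer with $\lambda\le z\le k$, and let $\gamma=(k-z)p/(zq)$. Then $\gamma\le1$ and $\Psi(z+1)\le\gamma\Psi(z)$.*

PROOF. The first claim is just $\lambda\le z$. The second says that $E\psi(X)\le E\psi(X')$, where
$$\psi(x)=\gamma(x-z)^+-(x-z-1)^+.$$
The generating function of a hypergeometric law has only real zeros (Vatutin and Mikhailov, 1982). So $X$ is distributed as the number of successes in $k$ independent trials, with success probabilities in $[0,1]$ summing to $\lambda$.

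Consider all vectors $(\theta_1,\dots,\theta_k)$ of such probabilities. Among those maximizing the expectation of $\psi$, choose one with the least $\sum\theta_i^2$. It is enough to show that its entries are equal.

If two entries $\theta_i,\theta_j$ vary with their sum fixed, the expectation is a constant plus $\kappa\theta_i\theta_j$. Here, with $Y$ the number of successes in the other trials,
$$\kappa=E[\psi(Y+2)-2\psi(Y+1)+\psi(Y)]=\gamma\Pr\{Y=z-1\}-\Pr\{Y=z\}.$$
Every unequal pair has $\kappa<0$, since otherwise averaging the pair would contradict our choice. An unequal pair cannot lie in $(0,1)$, since spreading it would then increase the expectation.

So the vector has $e_1$ ones, $e_0$ zeros, and $l$ copies of some $\theta\in(0,1)$. Suppose $e_0+e_1>0$. We will find an unequal pair with $\kappa\ge0$, a contradiction.

If $l=0$, pair a one with a zero. Then $Y=\lambda-1<z$, so $\kappa\ge0$.

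If $l\ge1$, pair a $\theta$ with an entry $e\in\{0,1\}$. Then $Y-e_1+e$ has law $B_{l-1,\theta}$. Note that $l\theta=\lambda-e_1$ and $l(1-\theta)=kq-e_0$. Put $y=z-e_1+e$, so $y\ge z-e_1\ge l\theta>0$. If $y\ge l$, then $\Pr\{Y=z\}=0$. Otherwise,
$$\frac{\Pr\{Y=z\}}{\Pr\{Y=z-1\}}=\frac{l\theta}{y}\cdot\frac{l-y}{l(1-\theta)}\le\frac{\lambda-e_1}{z-e_1}\cdot\frac{k-z-e_0}{kq-e_0}\le\frac\lambda z\cdot\frac{k-z}{kq}=\gamma.$$
The last inequality holds because $\lambda\le z$ and $k-z\le kq$. In both cases $\kappa\ge0$. □

PROOF OF (6b). Put
$$G(z)=\Pr\{X\ge z\}-\Pr\{X'\ge z\}=\Psi(z)-\Psi(z-1).$$
By log-concavity, $\{h>b\}$ is an interval $[u,v]$. Hence
$$\tfrac12\|h-b\|=G(u)-G(v+1).$$
We will prove $D/2\ge G(u)$. Interchanging the colors then gives $D/2\ge-G(v+1)$, and the sum of these two inequalities is (6b).

The function $G$ is nondecreasing on $[0,u]$, decreasing on $[u,v+1]$, and nondecreasing on $[v+1,k+1]$. It vanishes at $0$ and $k+1$, and $G(1)=b(0)-h(0)>0$. So $\{G>0\}$ is an interval which starts at 1 and contains $u$. Let $z=\lceil\lambda\rceil$. By (27), $G(z+1)\le0$, and therefore $u\le z$.

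For $1\le y\le k$, put $w(y)=\binom{k-1}{y-1}p^{y-1}q^{k-y}$. Then $w(y+1)/w(y)=(k-y)p/(yq)$, so $w$ is largest at $z$. For $u<y\le k$, consider
$$f(x)=\frac{1\{x\ge u\}}{w(u)}-\frac{1\{x\ge y\}}{w(y)}.$$
This function is unimodal, and its range lies in an interval of length $1/\min\{w(u),w(y)\}$. By (13), $p$ is a critical point of $B_{k\theta}(f)$. So (12) and (7) yield
$$\frac D2\ge\min\{w(u),w(y)\}\Big[\frac{G(u)}{w(u)}-\frac{G(y)}{w(y)}\Big].\tag{28}$$
In particular, $D/2\ge G(u)$ as soon as some such $y$ has $G(y)\le0$ and $w(y)\ge w(u)$. If $G(z)\le0$, then $y=z$ will do.

Suppose instead that $G(z)>0$. Then $\Psi(z)=G(1)+\cdots+G(z)\ge G(u)>0$, so $z<k$. Take $y=z+1$. If $w(y)\ge w(u)$, we are done as before. Otherwise, with $\gamma$ as in (27),
$$\frac{w(y)}{w(u)}\ge\frac{w(z+1)}{w(z)}=\gamma,\qquad-G(y)\ge(1-\gamma)\Psi(z)\ge(1-\gamma)G(u).$$
Now (28) gives $D/2\ge\gamma G(u)+(1-\gamma)G(u)=G(u)$. □

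PROOF OF (6c). With one red ball, $h(0)=1-k/n$ and $h(1)=k/n$. We have $h>b$ only at 1, so
$$\|h-b\|=\frac{2k}{n}\Big[1-\Big(1-\frac1n\Big)^{k-1}\Big]\sim\frac{2k(k-1)}{n^2}.$$
Choose $\theta$ to match the chance of no reds, so that $(1-\theta)^k=1-k/n$. (Serfling (1975) makes the analogous choice in Poisson approximation.) Then $\theta\sim1/n$ and $k\theta\to0$. Hence
$$D\le\|h-B_{k\theta}\|=2B_{k\theta}\{2,\dots,k\}\sim k(k-1)/n^2.$$
Part (b) supplies the matching lower bound. □

REMARK. This is the urn in the last paragraph of Diaconis and Freedman's Section 4. We read their "$k_n=n-1$" as giving the number of black balls, since $k_n/n\to0$ is assumed there. They are right that sampling with replacement is not asymptotically optimal for this urn. But by (6c), the closest binomial lies at distance of order $(k/n)^2$ rather than $(k/n)^3$, and no mixture is closer.

REMARK. When the two colors are equally common, symmetry and the uniqueness in (6a) force $\theta=\frac12$. This recovers their Theorem 34, for odd as well as even sample sizes.

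REMARK. By (3), the ratio $\|H_{Uk}-M_{Uk}\|/D(H_{Uk})$ is bounded over all urns with at least two labels and all $2\le k\le n$. By (6c), its supremum is at least 2. The constant obtained in Section 4 is very large, and we have not settled whether 2 is the right bound for three or more labels.
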